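# Near-Optimal Memory Efficient Kernel Approximation from Few Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory Efficient Kernel Approximation (MEKA) represents an $n\times n$ kernel matrix by a rank-$k$ basis for each of $c$ clusters and a small link matrix. For a kernel with unit diagonal and about $nm$ kernel evaluations, its known Frobenius error bound contains twice the norm of all between-cluster blocks, plus a term of order $(k/m)^{1/4}n$. We give a polynomial-time algorithm whose output has the same format, is positive semidefinite, and has error at most $\sqrt{2+\epsilon}$ times the best possible in that format, plus $O(\sqrt{nck/m})$. The factor becomes $1+\epsilon$ if larger ranks or unlimited computation are allowed. We prove that the additive term is optimal up to a constant, even for the Gaussian kernel on well-separated clusters. We also show that a purely relative error takes $nck$ evaluations up to logarithmic factors, although the output holds only $O(nk+(ck)^2)$ numbers.

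**Keywords:** kernel approximation, block low-rank matrices, adaptive sampling, query complexity

## 1. Introduction

A kernel matrix $G$ on $n$ points is often too large to form, so it has to be compressed after only a small part of it has been seen. Si, Hsieh, and Dhillon (2017) proposed to split the data into $c$ clusters and use an approximation $WLW^T$ with block-diagonal $W$. Their method, MEKA, reaches rank $ck$ in roughly the space of an ordinary rank-$k$ factorization.

Their main theorem does not show that the link matrix $L$ helps. It charges $2\|\Delta\|_F$, where $\Delta$ consists of the between-cluster blocks, no matter how well the format can represent those blocks. Its sampling term is also linear in $n$, as is the trivial bound on $\|G\|_F$.

In this paper we compare with OPT, the smallest Frobenius error of any matrix in the MEKA format, and determine how close to it one can get on a given budget. Suppose that the clusters are balanced, the diagonal of $G$ is one, and $\epsilon$ is fixed. With $O(nm)+\tilde O(nk+(ck)^2)$ kernel evaluations, our algorithm achieves

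$$\|G-\tilde G\|_F^2\le(2+\epsilon)\,\mathrm{OPT}^2-\|G-G_{ck}\|_F^2+O(nck/m),$$

where $G_{ck}$ is the best rank-$ck$ approximation. The full statement, Theorem 5, holds for every positive semidefinite (PSD) matrix and every partition, and has a smaller additive term that depends on the spectrum. Theorem 3 gives a matching lower bound on that term.

Section 2 reviews earlier work, and Section 3 sets up the problem and two sampling tools. Section 4 proves the lower bound. Section 5 presents and analyzes the algorithm, and Section 6 discusses its scope.

## 2. Related Research

**Approximation by block formats.** The format goes back to Savas and Dhillon (2011). Wang, Li, Mahoney, and Darve (2019) observed that each basis should come from a whole block row instead of a diagonal block, and gave a sampling method for this. We adopt their observation. Heilig, Münch, and Schleif (2021) make MEKA's output PSD by a spectral shift. For a related format with a free block diagonal, Amsel et al. (2025) prove that SVDs of block rows and columns come within a factor 2 of the optimal squared error. They need the entire matrix, or products with it. Our final truncation is a PSD refinement of that argument.

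**Low-rank approximation from few entries.** Ridge leverage sampling (Musco and Musco, 2017) and randomly pivoted Cholesky (Chen et al., 2025; Epperly, 2026) give strong guarantees for Nyström approximation. Improving on Musco and Woodruff (2017a), Bakshi, Chepurko, and Woodruff (2020) compute a $(1+\epsilon)$-optimal rank-$r$ approximation from $\tilde O(nr/\epsilon)$ entries. Taking $r=ck$ and recompressing gives error $O(\mathrm{OPT})$, but needs about $c$ times the evaluations and memory of MEKA. With only $nm$ evaluations, $m<ck$, these methods compete with rank $m$, and their error can be of order $n/\sqrt m$ when $\mathrm{OPT}=0$.

**Sampling techniques.** We simulate the adaptive column sampling of Deshpande et al. (2006), and bound its progress by recursions like those of Chen et al. (2025). Bhattacharjee et al. (2026) sample columns of a PSD matrix by squared length, using rejection against $G_{ij}^2\le G_{ii}G_{jj}$. Our test extends that idea to the changing residuals of rectangular block rows. Our lower bound uses a counting argument like the one in their Theorem 7, and small perturbations of a Gaussian kernel as in Musco and Woodruff (2017b).

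To our knowledge, two things are new: (1) a guarantee against OPT with the optimal additive term for budgets below $nck$, and (2) a lower bound that separates the evaluation cost of the format from its storage cost.

## 3. Preliminaries and Motivation

Let $G\in\mathbb R^{n\times n}$ be PSD, with $n\ge3$. An algorithm is given a partition $\mathcal V_1,\dots,\mathcal V_c$ and accesses $G$ by evaluating entries. We write $\bar n=\max_s|\mathcal V_s|$, $r=ck\le n$ and $G_{\max}=\max_iG_{ii}$. Let $B$ be the block-diagonal part of $G$, let $\Delta=G-B$, and let $A_s=G(\mathcal V_s,:)$ be the $s$-th block row. For a PSD matrix $M$, let $M_j$ be a best rank-$j$ approximation and $t_j(M)=\operatorname{tr}(M-M_j)$. Put $T=\|G-G_r\|_F$. All projectors are orthogonal, $P^\perp=I-P$, and $\tilde O$ hides powers of $\log n$.

Let $\mathcal M$ be the set of matrices $WLW^T$ with $W=\operatorname{diag}(W^{(1)},\dots,W^{(c)})$, where $W^{(s)}$ is $|\mathcal V_s|\times k_s$. Our results hold under either of two rank rules: *equal ranks*, $k_s\le k$, or *free ranks*, $\sum_sk_s\le r$. Define

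$$\mathrm{OPT}=\min_{M\in\mathcal M}\|G-M\|_F .$$

For a fixed $W$, the best $M$ is $G$ projected on both sides onto the range of $W$. By compactness there is therefore a PSD minimizer $M^*$, which we fix.

Theorem 3 of Si et al. (2017) uses free ranks and $cm$ landmarks. Its Frobenius bound is

$$\|G-\tilde G\|_F\le T+2\|\Delta\|_F+(64k/m)^{1/4}\,nG_{\max}(1+\vartheta)^{1/2},\tag{1}$$

where $\vartheta\ge0$ depends on the failure probability.

OPT is a stronger benchmark. Both $M^*$ and its block-diagonal part have rank at most $r$, so

$$T\le \mathrm{OPT},\qquad \|B-B_r\|_F\le\mathrm{OPT}.\tag{2}$$

With free ranks $B_r\in\mathcal M$, and $\|B-B_r\|_F\le\|B-G_r\|_F\le T+\|\Delta\|_F$. Hence $\mathrm{OPT}^2\le(T+\|\Delta\|_F)^2+\|\Delta\|_F^2$, that is,

$$2\,\mathrm{OPT}^2-T^2\le(T+2\|\Delta\|_F)^2.\tag{3}$$

The gap can be extreme. For the all-ones matrix with equal clusters, $\mathrm{OPT}=0$ and $\|\Delta\|_F=n\sqrt{1-1/c}$.

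We need two tools. Neither is claimed as new, and we prove them in the form used below. *Randomly pivoted Cholesky* repeatedly picks an index with probability proportional to the diagonal of the current residual, and replaces the residual by its Schur complement. It stops early if the residual vanishes. It reads only the diagonal and the pivot columns.

**Lemma 1** *For an $n\times n$ PSD matrix $M$ and $j\ge1$, the residual after $q=j+\lceil j\log_2n\rceil+7$ steps has trace at most $2t_j(M)$ with probability at least $0.99$.*

**Proof** The residual vanishes if $q\ge n$ or $t_j=0$, so assume otherwise. Let $R^{(\ell)}$ be the residual after $\ell$ steps. An ordered pivot sequence with index set $I$ has probability $\det M(I,I)/\prod_{\ell<q}\operatorname{tr}R^{(\ell)}$. We always have $\operatorname{tr}R^{(\ell)}\ge t_\ell$, and along a failing sequence every trace exceeds $2t_j$. With eigenvalues in decreasing order,

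$$\sum_{|I|=q}\det M(I,I)=\sum_{i_1<\dots<i_q}\lambda_{i_1}\cdots\lambda_{i_q}\le t_0\cdots t_{j-1}\frac{t_j^{\,q-j}}{(q-j)!},$$

because $i_\ell\ge\ell$. So the failure probability is at most $\frac{q!}{(q-j)!}2^{-(q-j)}\le n^j2^{-(q-j)}\le2^{-7}$. ∎

The second tool is the lower barrier method of Batson, Spielman, and Srivastava (2012). We randomize it as in Chkifa and Dolbeault (2024), and use the trace in place of the dimension as in Cohen, Nelson, and Woodruff (2016).

**Lemma 2** *Let $\Sigma=\sum_iu_iu_i^T\neq0$, and let $d\ge\operatorname{tr}\Sigma$ be an integer. In polynomial time one can draw weights $\omega_i\ge0$, at most $4d$ of them nonzero, such that $\mathbb E\,\omega_i\le4$ and, for every outcome, $\sum_i\omega_iu_iu_i^T\succeq2\Sigma-I$.*

**Proof** We maintain $M\succ0$, initially $dI$, with potential $\operatorname{tr}(\Sigma M^{-1})\le1$. Let $x_a\in[0,1]$ be the eigenvalues of $\Sigma M^{-1}$. Then $M'=M-\Sigma/2\succ0$, and $\Sigma M'^{-1}$ has eigenvalues $y_a=x_a/(1-x_a/2)=x_a+x_ay_a/2$. Passing to $M'$ raises the potential by $\gamma=\frac12\sum_ax_ay_a>0$. By Cauchy–Schwarz,

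$$\sum_ay_a^2=2\gamma+\tfrac12\sum_ax_ay_a^2\ge2\gamma+2\gamma^2 .$$

Put $w_i=\gamma^{-1}u_i^TM'^{-1}\Sigma M'^{-1}u_i-u_i^TM'^{-1}u_i$. Then

$$\sum_iw_i=\gamma^{-1}\sum_a y_a^2-\sum_a y_a\ge2+2\gamma-(1+\gamma)\ge1.$$

Draw $i$ with probability proportional to $\max(w_i,0)$, and replace $M$ by $M'+u_iu_i^T/w_i$. By the Sherman–Morrison formula this lowers the potential by exactly $\gamma$. Each index gains expected weight at most 1.

After $4d$ steps, $M=dI-2d\Sigma+\sum_i\omega_i'u_iu_i^T\succ0$, where $\omega_i'$ is the accumulated weight. Take $\omega_i=\omega'_i/d$. ∎

Apply the lemma to the rows of a matrix $U$ with $d$ orthonormal columns, and let $\Omega=\operatorname{diag}(\omega)$. We call $S=(U^T\Omega U)^{-1}U^T\Omega$ a *sampler for $U$*. It has at most $4d$ nonzero columns. Since $U^T\Omega U\succeq I$, we have $\|Sf\|^2\le f^T\Omega f$. Thus, for every fixed $f$,

$$SU=I,\qquad \mathbb E\|Sf\|^2\le4\|f\|^2,\qquad \mathbb E\|f-USf\|^2\le5\|f-UU^Tf\|^2.\tag{4}$$

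## 4. The Cost of Finding Between-cluster Structure

A point can look ordinary inside its own cluster and still interact with many points elsewhere. The best basis accounts for such points, but they are expensive to find.

**Theorem 3** *Let $k\ge3$ and $0<\eta\le1$. Let $m$ be an integer with $1\le m\le r/4000$, and let $n$ be a multiple of $2c\lfloor (k-1)/2\rfloor$. There is a distribution on sets of $n$ points, in $c$ equal clusters of diameter at most $\sqrt2$ and mutual distance at least $2\sqrt2$, with the following properties. The matrix $G_{ij}=e^{-\|x_i-x_j\|^2}$ always satisfies*

$$\mathrm{OPT}^2\le2\eta^4n,\qquad t_r(B)\le\eta^2n .$$

*For any algorithm that evaluates at most $nm$ entries, with probability at least $1-2^{-r/16}$ its output satisfies*

$$\|G-\tilde G\|_F^2\ge c_0\,\eta^2nr/m .$$

*Here $c_0>0$ is an absolute constant, and $\tilde G$ may be any matrix.*

**Proof** Put $k'=\lfloor(k-1)/2\rfloor$, $r'=ck'\ge r/4$, $g=n/(2r')$ and $\kappa=1000m\le r'$. Each cluster consists of $k'$ *anchor groups* and $k'$ *probe groups*, each with $g$ points. Give the anchor groups types in $\{1,\dots,\kappa\}$ as evenly as possible. Every type then has at least $n/(4\kappa)$ anchors.

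Take mutually orthonormal vectors $f_s$, $u_a$, $z_i$, indexed by clusters, types and probes. An anchor of type $a$ in cluster $s$ lies at $2f_s+u_a$. Each probe group independently draws a uniform *secret* $(i,a)$, consisting of one of its members and a type. That member is *special* of type $a$ and lies at $2f_s+\eta u_a$. Every other probe $i$ is *ordinary* and lies at $2f_s+\eta z_i$. The distance claims follow directly.

Subtract $1-e^{-2\eta^2}\le2\eta^2$ from the diagonal entry of each ordinary probe. The ordinary probes of a cluster then have identical rows, so each block row has at most $2k'+1\le k$ distinct rows. The modified matrix is symmetric, and so lies in $\mathcal M$ with indicator vectors as bases. The modification has squared Frobenius norm at most $2\eta^4n$ and trace norm at most $\eta^2n$. This gives the bounds on OPT and $t_r(B)$.

Call an off-diagonal entry a *hit* if it joins a special probe to an anchor or special probe of the same type. Every other entry has a default value that does not depend on the secrets. A hit with an anchor exceeds the default by at least $e^{-10}(e^{2\eta}-1)\ge2e^{-10}\eta$.

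The submatrix joining one probe group to all the anchors has $g\kappa$ possible values, one for each secret. Their pairwise squared distances are at least $2e^{-20}\eta^2n/\kappa$. Guess each secret by rounding the corresponding submatrix of $\tilde G$ to the nearest possible value. A wrong guess forces squared error at least $e^{-20}\eta^2n/(2\kappa)$ on that submatrix, and these submatrices are disjoint. It therefore suffices to show that at least $r'/2$ guesses are right with probability at most $2^{-r/16}$.

Fix the algorithm's random choices. For each guess $(i,a)$, append a query between $i$ and an anchor of type $a$. There are now at most $q=nm+r'\le\frac32nm$ queries. If $r'/2$ guesses are right, at least $r'/2$ probe groups take part in a queried hit. A query involves at most two groups. So we can choose $w=\lceil r'/4\rceil$ groups whose first hits occur at distinct times.

The set of chosen groups, the set of these times, and the secrets of the other groups determine all the secrets. To see this, replay the algorithm. At an unlisted time, a query that touches a chosen group with a still unknown secret has the default answer, and any other query can be answered from known secrets. At a listed time, the query is a hit and exactly one endpoint lies in such a group. That endpoint is special and has the type of the other endpoint, which reveals the secret.

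The probability in question is thus at most

$$\binom{r'}{w}\binom qw(g\kappa)^{-w}\le\Big(\frac{16e^2q}{r'g\kappa}\Big)^w\le\Big(\frac{48e^2m}{\kappa}\Big)^w\le2^{-r/16}.\qquad∎$$

## 5. Block-row MEKA

We first identify what the bases must capture, and then show how to find them with few evaluations.

### 5.1 What the Bases Must Capture

Let $Z_s$ be an orthonormal basis for the row space of $M^*(\mathcal V_s,:)$. These matrices have at most $r$ columns in total and appear only in the analysis. For a block-diagonal projector $P=\operatorname{diag}(P_1,\dots,P_c)$, define

$$\Phi(P)=\sum_s\|P_s^\perp A_sZ_s\|_F^2 .$$

Since $\sum_s\|A_s(I-Z_sZ_s^T)\|_F^2\le\mathrm{OPT}^2$, we have

$$\sum_s\|P_s^\perp A_s\|_F^2\le\Phi(P)+\mathrm{OPT}^2.\tag{5}$$

The quantity $\Phi$ involves projection on one side only. Because $G$ is PSD, it also controls projection on both sides.

**Lemma 4** *For every block-diagonal projector $P$, $\ \|G-PM^*P\|_F^2\le\mathrm{OPT}^2+4\Phi(P)$.*

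**Proof** The matrix $J=M^*-PM^*P$ is orthogonal to $PM^*P$, so

$$\|G-PM^*P\|_F^2-\mathrm{OPT}^2=2\langle G,J\rangle-\|J\|_F^2 .$$

Write $J=P^\perp M^*+M^*P^\perp-P^\perp M^*P^\perp$. Both $G$ and $P^\perp M^*P^\perp$ are PSD, so their inner product is nonnegative. Hence

$$\langle G,J\rangle\le2\langle G,P^\perp M^*\rangle=2\sum_s\langle P_s^\perp A_sZ_s,\;P_s^\perp M^*(\mathcal V_s,:)Z_s\rangle\le2\sqrt\Phi\,\|P^\perp M^*\|_F.$$

Finally, $P^\perp M^*=P^\perp J$ and $4\sqrt\Phi\,\|J\|_F-\|J\|_F^2\le4\Phi$. ∎

### 5.2 The Algorithm

The parameters are a budget $1\le m\le n$, an accuracy $\epsilon\in(0,1]$ and an integer $0\le h\le n$. The simplest choice is $h=0$. For a large absolute constant $C_1$, set

$$D=2\lceil C_1r(1/\epsilon+\ln n)\rceil,\qquad N=\lceil nm/D\rceil+D.$$

**Step 1: Choosing landmarks.** Run Lemma 1 on $G$ with $j=h$, and call the residual $G'$. If $h=0$, set $G'=G$. The matrix $G-G'$ is known in factored form, so an entry of $G'$ costs one evaluation.

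Let $B'$ be the block-diagonal part of $G'$. Run Lemma 1 on $B'$ with $j=r$. Call the residual $R^0$ and put $\theta=\operatorname{tr}(R^0)/D$.

If $\theta>0$, regard $R^0$ as the Gram matrix of vectors $y_i\in\mathbb R^n$. Draw $q=\lceil8(D+1)\ln(100n)\rceil$ independent indices with probabilities proportional to $R^0_{ii}$. Rescale the drawn vectors to have squared length $D/q$, and call them $z_1,\dots,z_q$. A $q\times q$ submatrix of $R^0$ determines them up to isometry. Apply Lemma 2 to them with $d=D$, and pivot also on the indices that receive positive weight.

Let $I_s\subseteq\mathcal V_s$ be the set of all pivots used on $B'$ in cluster $s$, so that $\sum_s|I_s|\le5D$. Let $R$ be the final residual of $B'$. It is block diagonal, with blocks $R^{(s,s)}$. Let $\mathcal N_s$ be the range of $G'(\mathcal V_s,I_s)$, and define

$$E_s=G'(\mathcal V_s,:)-G'(\mathcal V_s,I_s)\,G'(I_s,I_s)^+\,G'(I_s,:),\qquad \hat A_s=P_{\mathcal N_s}^\perp\,(G-G')(\mathcal V_s,:).$$

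The matrix $E_s$ is never formed, and $\hat A_s$ needs no further evaluations. Let $F_s$ be $\hat A_s$ minus its best rank-$\ell_s$ approximation, where the $\ell_s$ minimize $\max_s\|F_s\|_F$ subject to $\sum_s\ell_s\le r$. Initialize $\mathcal U_s$ as the sum of $\mathcal N_s$ and the range of $\hat A_s-F_s$. Finally, put

$$Y_s=F_s+E_s,\qquad\rho_{sj}=2\|F_s(:,j)\|^2+4\theta G'_{jj},\qquad\rho=\max_s\sum_j\rho_{sj}.$$

By construction, all columns of $A_s-Y_s$ lie in $\mathcal U_s$.

**Step 2: Computing the bases.** Skip this step if $\rho=0$. Keep an orthonormal basis $U_s$ of $\mathcal U_s$, with rows $u_i^T$, and a sampler $S_s$ for it. A *trial* proposes the pair $(s,j)$ with probability $\rho_{sj}/(c\rho)$, and does nothing with the remaining probability. It then tests the column $y=Y_s(:,j)$, reading only the coordinates it needs:

1. Let $\beta$ be the point nearest to $S_sy$ in the ball $\|\beta\|^2\le\rho_{sj}$. Write $v=y-U_s\beta$.
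2. For $i\in\mathcal V_s$, let $\nu_i=4F_s(i,j)^2+4R_{ii}G'_{jj}+2\rho_{sj}\|u_i\|^2$. Draw a Poisson process on $\mathcal V_s$ with intensities $\nu_i/\rho_{sj}$.
3. Mark each drawn point $i$ independently with probability $v_i^2/\nu_i$. Accept if some point is marked.

On acceptance, evaluate $A_s(:,j)$, add it to $\mathcal U_s$, and redraw all the samplers. Stop after $cN$ trials or $D$ acceptances, whichever comes first.

**Step 3: Computing the link matrix.** The matrix $U=\operatorname{diag}(U_1,\dots,U_c)$ has $d\le7D$ columns. Denote its rows by $u_i^T$. Draw independent samplers $S,S'$ for $U$ and set $H^0=SGS'^T$. For a large absolute constant $C_2$, draw $p=\lceil C_2d^2/\epsilon^2\rceil$ independent pairs $(i,j)$ with probabilities $\pi_{ij}=\|u_i\|^2\|u_j\|^2/d^2$. Let $\hat H$ be the PSD matrix nearest in Frobenius norm to

$$H^1=H^0+\frac1p\sum_{(i,j)\text{ drawn}}\frac{G_{ij}-u_i^TH^0u_j}{\pi_{ij}}\,u_iu_j^T .$$

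If $d=0$, the output is the zero matrix.

**Step 4: Choosing the ranks.** Among block-diagonal $d\times d$ projectors that obey the rank rule, let $Q$ minimize $\|Q^\perp\hat H\|_F$. It is given by the SVDs of the block rows of $\hat H$. For equal ranks, keep the top $k$ left singular vectors of each block row. For free ranks, keep those belonging to the $r$ largest singular values overall.

> **Algorithm 1: Block-row MEKA**
>
> **Input:** entry access to $G$, the partition, and $k,m,\epsilon,h$.
> 1. Choose landmarks and initialize $\mathcal U_1,\dots,\mathcal U_c$.
> 2. Enlarge these spaces by the columns that pass the test.
> 3. Estimate $U^TGU$ by $\hat H$.
> 4. Compute $Q$.
>
> **Output:** $\tilde G=UQ\hat HQU^T$, in factored form $WLW^T$.

### 5.3 Analysis

We can now state the main result.

**Theorem 5** *Let $G$ be any PSD matrix with any partition, and put*

$$\Gamma=\frac{r}{nm}\,t_h(G)\,t_r(B)\ \le\ \frac{nck}{m}\,G_{\max}^2 .$$

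*With probability at least $0.9$, Algorithm 1 runs in time polynomial in $n$ and $1/\epsilon$, evaluates*

$$O(nm)+\tilde O\big(nh+\bar nr/\epsilon+r^2/\epsilon^4\big)$$

*entries, and returns a PSD matrix $\tilde G\in\mathcal M$ with*

$$\|G-\tilde G\|_F^2\le(2+\epsilon)\,\mathrm{OPT}^2-\|G-G_r\|_F^2+C\,\Gamma,\tag{6}$$

*where $C$ is an absolute constant. On the same event, the bound*

$$\|G-\tilde G\|_F^2\le(1+\epsilon)\,\mathrm{OPT}^2+C\,\Gamma\tag{7}$$

*holds for each of the following outputs:*

*(a) $U\hat HU^T$, which has the MEKA form with total rank $O(r/\epsilon+r\log n)$;*

*(b) $U\hat MU^T\in\mathcal M$, where $\hat M$ is a best approximation of $\hat H$ in the $d\times d$ format with the same rank rule. This needs no further evaluations, but we claim no time bound for finding $\hat M$.*

**Proof** We follow the steps of the algorithm.

*The landmarks.* Since $B'\preceq B$, we have $t_r(B')\le t_r(B)$. Two applications of Lemma 1 show that, with probability at least $0.98$,

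$$D\theta\operatorname{tr}G'\le4\,t_h(G)\,t_r(B).\tag{8}$$

Suppose $\theta>0$. Let $\Lambda=\theta^{-1}\sum_iy_iy_i^T$ and $\Sigma=\sum_\ell z_\ell z_\ell^T$, so that $\mathbb E\Sigma=\Lambda$. The matrices

$$(\Lambda+I)^{-1/2}(z_\ell z_\ell^T+I/q)(\Lambda+I)^{-1/2}$$

are independent and PSD, have norm at most $(D+1)/q$, and their means sum to $I$. The matrix Chernoff bound (Tropp, 2012) says that a sum of independent $n\times n$ PSD matrices of norm at most $\mu$, with total mean $I$, has an eigenvalue below $1/2$ with probability at most $ne^{-1/(8\mu)}$. So with probability at least $0.99$,

$$\Lambda\preceq2\Sigma+I\preceq\sum_\ell\omega_\ell z_\ell z_\ell^T+2I .$$

The last pivots project out every $z_\ell$ with $\omega_\ell>0$. Therefore

$$\|R\|_2\le2\theta,\qquad\operatorname{tr}R\le D\theta .\tag{9}$$

This also holds when $\theta=0$. We condition on (8) and (9).

Write $G'$ as the Gram matrix of vectors $x'_i$, and let $\Pi_s$ project onto the span of those indexed by $I_s$. Then $E_s(i,j)=\langle\Pi_s^\perp x_i',x_j'\rangle$, and $R^{(s,s)}$ is the Gram matrix of the vectors $\Pi_s^\perp x_i'$, $i\in\mathcal V_s$. Hence

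$$E_s(i,j)^2\le R_{ii}G'_{jj},\qquad\|E_s(:,j)\|^2\le2\theta G'_{jj},\qquad\|Y_s(:,j)\|^2\le\rho_{sj}.\tag{10}$$

Also $\hat A_s=P^\perp_{\mathcal N_s}(A_s-E_s)$, and the ranks of the matrices $P^\perp_{\mathcal N_s}M^*(\mathcal V_s,:)$ sum to at most $r$. The choice of the $\ell_s$ thus gives $\max_s\|F_s\|_F\le\mathrm{OPT}+(2\theta\operatorname{tr}G')^{1/2}$, and so

$$\rho\le4\,\mathrm{OPT}^2+12\,\theta\operatorname{tr}G'.\tag{11}$$

*One test.* By (10) and $\|\beta\|^2\le\rho_{sj}$, we have $v_i^2\le\nu_i$, so the test is well defined. The number of marked points is Poisson with mean $\|v\|^2/\rho_{sj}$. Given the samplers, the acceptance probability is therefore $\alpha_{sj}=1-\exp(-\|v\|^2/\rho_{sj})$.

Let $P_s=U_sU_s^T$. The ball in the test contains $U_s^Ty$, so $\|P_s^\perp y\|\le\|v\|\le\|y-U_sS_sy\|$. Both $P_s^\perp$ and $I-U_sS_s$ vanish on $\mathcal U_s$, so we may replace $y$ by $A_s(:,j)$ in these two bounds. Moreover $\|P_s^\perp y\|^2\le\rho_{sj}$. Using $1-e^{-x}\ge x/2$ on $[0,1]$ and $1-e^{-x}\le x$, we get

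$$\frac{\|P_s^\perp A_s(:,j)\|^2}{2\rho_{sj}}\le\alpha_{sj}\le\frac{\|(I-U_sS_s)A_s(:,j)\|^2}{\rho_{sj}}.\tag{12}$$

*Progress per trial.* Initially $\Phi\le\sum_s\|Y_s\|_F^2\le c\rho$, so we may assume $\rho>0$. Imagine that Step 2 runs forever. Since $\Phi$ never increases, its value at the actual stopping time is at most its value after $cN$ trials plus its value after $D$ acceptances. If acceptances cease, then $\Phi=0$ almost surely by (12), and we take all later values to be zero.

Let $K_s=A_s^TP_s^\perp A_s$. If $K_s(j,j)>0$, accepting $(s,j)$ lowers $\Phi$ by $\|Z_s^TK_s(:,j)\|^2/K_s(j,j)$. By (12), a trial does so with probability at least $K_s(j,j)/(2c\rho)$. Columns of $K_s$ with $K_s(j,j)=0$ vanish. So, whatever the samplers are, the expected decrease in one trial is at least

$$\frac1{2c\rho}\sum_s\|K_sZ_s\|_F^2\ \ge\ \frac{\Phi^2}{2c\rho r}.\tag{13}$$

The last inequality is Cauchy–Schwarz applied to $\Phi=\sum_s\langle Z_s,K_sZ_s\rangle$.

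A nonnegative sequence with $f_{\ell+1}\le f_\ell-f_\ell^2/\tau$ satisfies $f_\ell\le\tau/\ell$, as one sees by taking reciprocals. By (13) and Jensen's inequality, the expectation of $\Phi$ after $cN$ trials is at most $2r\rho/N$.

*Progress per acceptance.* Between acceptances the samplers are fixed and the trials are independent and identically distributed. By (12), each trial accepts with probability at most $\Psi/(c\rho)$, where

$$\Psi=\sum_s\|(I-U_sS_s)A_s\|_F^2.$$

Dividing (13) by this shows that the next acceptance lowers $\Phi$ by at least $\Phi^2/(2r\Psi)$ in expectation. The samplers were drawn afresh for the current spaces, so (4) and (5) give $\mathbb E\Psi\le5(\Phi+\mathrm{OPT}^2)$.

Let $\varphi_\ell$ be the expectation of $\Phi$ after $\ell$ acceptances. Applying Jensen's inequality first to $1/x$ and then to $x^2/(x+\mathrm{OPT}^2)$ gives

$$\varphi_{\ell+1}\le\varphi_\ell-\frac{\varphi_\ell^2}{10r(\varphi_\ell+\mathrm{OPT}^2)}.$$

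If $\varphi_{D/2}>\mathrm{OPT}^2$, each of the first $D/2$ steps contracts by a factor $1-1/(20r)$, and $\varphi_D\le c\rho\,e^{-D/(40r)}$. Otherwise the last $D/2$ steps obey the earlier recursion with $\tau=20r\,\mathrm{OPT}^2$, and $\varphi_D\le40r\,\mathrm{OPT}^2/D$. Since $c\le r$, at the end of Step 2 we have

$$\mathbb E\Phi\le r\rho\Big(\frac2N+e^{-D/(40r)}\Big)+\frac{40r}D\,\mathrm{OPT}^2 .$$

For $D\ge160r\ln n$, the exponential is at most $n^{-4}$, and also at most $n^{-2}\cdot80r/D$. The expression in parentheses is then at most $82\min\{1/D,\,D/(nm)\}$. Together with (11) and (8), this gives $\mathbb E\Phi=O(r\,\mathrm{OPT}^2/D+\Gamma)$. For large $C_1$, Markov's inequality shows that with probability at least $0.99$,

$$4\Phi\le\tfrac\epsilon4\,\mathrm{OPT}^2+O(\Gamma).\tag{14}$$

*The link matrix.* Condition on $U$. Put $P=UU^T$, $H=U^TGU$ and $a=\|G-PGP\|_F$. Since $H^0-H=S(G-PGP)S'^T$, two uses of (4) give $\mathbb E\|H^0-H\|_F^2\le16a^2$. Hence $\mathbb E\|G-UH^0U^T\|_F^2\le17a^2$.

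Given $H^0$, the matrix $H^1$ has mean $H$ and mean squared Frobenius error at most $(d^2/p)\|G-UH^0U^T\|_F^2$. Projection onto the PSD cone does not increase the distance to $H$. So for large $C_2$, with probability at least $0.99$,

$$\xi:=\|\hat H-H\|_F\le\epsilon a/30.\tag{15}$$

*The truncation.* Let $b$ be the distance from $H$ to the $d\times d$ format. For every $X$,

$$\|G-UXU^T\|_F^2=a^2+\|H-X\|_F^2.\tag{16}$$

The matrix $X=U^TM^*U$ lies in that format. Lemma 4 and (14) therefore give

$$a^2+b^2\le(1+\tfrac\epsilon4)\,\mathrm{OPT}^2+O(\Gamma).\tag{17}$$

By (15), $8b\xi+9\xi^2\le\frac\epsilon6(a^2+b^2)$. By (16), outputs (a) and (b) have squared errors at most $a^2+\xi^2$ and $a^2+(b+2\xi)^2$. With (17), this proves (7).

Some projector $Q'$ obeying the rank rule has $\|Q'^\perp H\|_F\le b$. The choice of $Q$ then gives $\|Q^\perp H\|_F\le b+2\xi$. Since $H$ is PSD and $Q$ has rank at most $r$, eigenvalue interlacing and (16) give

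$$\|Q^\perp HQ^\perp\|_F^2\ge\|H-H_r\|_F^2\ge T^2-a^2 .$$

The matrices $H-QHQ$ and $Q(H-\hat H)Q$ are orthogonal, so

$$\begin{aligned}\|G-\tilde G\|_F^2&\le a^2+\|H-QHQ\|_F^2+\xi^2\\&=a^2+2\|Q^\perp H\|_F^2-\|Q^\perp HQ^\perp\|_F^2+\xi^2\\&\le2(a^2+b^2)-T^2+8b\xi+9\xi^2 .\end{aligned}$$

Now (6) follows from (17), because $(2+\frac\epsilon6)(1+\frac\epsilon4)\le2+\epsilon$.

*The cost.* Consider a test in cluster $s$, and let $d_s=\dim\mathcal U_s$. Once $G'(I_s,j)$ has been read, each coordinate of $y$ costs one evaluation. The sampler reads at most $4d_s$ coordinates. The expected number of Poisson points is

$$\sum_i\nu_i/\rho_{sj}\le2+\operatorname{tr}(R^{(s,s)})/\theta+2d_s,$$

where the middle term is absent if $\theta=0$. Summed over $s$, all these costs are $O(D)$. A trial selects each cluster with probability at most $1/c$, so the $cN$ trials cost $O(ND)=O(nm+D^2)$ in expectation. With probability at least $0.99$ they cost at most 100 times as much. Adding the accepted columns and Steps 1 and 3 gives a total of

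$$O\big(nm+nh\log n+\bar nD+D^2\log^2n+D^2/\epsilon^2\big)\tag{18}$$

evaluations. All other operations take polynomial time, and the failure probabilities sum to less than $0.1$. ∎

The first consequence compares directly with (1), at the same order of cost. Its condition $c^2k\le n$ says that $L$ is no larger than $W$.

**Corollary 6** *Use free ranks, and suppose that $\bar n=O(n/c)$, $c^2k\le n$ and $k\ln^4n\le m\le n$. With probability at least $0.9$, $O(nm)$ evaluations and polynomial time give a PSD matrix $\tilde G\in\mathcal M$ with*

$$\|G-\tilde G\|_F\le\min\big\{\sqrt2\,\mathrm{OPT},\ T+2\|\Delta\|_F\big\}+\Big(\frac km\Big)^{1/4}\mathrm{OPT}+O\Big(\sqrt{\frac{nck}m}\Big)G_{\max}.$$

**Proof** Take $h=0$ and $\epsilon=(k/m)^{1/4}\le1/\ln n$. Then $D=O(r/\epsilon)$, and (18) is $O(nm)$. Let $x=(2\,\mathrm{OPT}^2-T^2)^{1/2}$. By (2), $x\ge\mathrm{OPT}$, so $(x^2+\epsilon\,\mathrm{OPT}^2)^{1/2}\le x+\epsilon\,\mathrm{OPT}$. Now apply (6) and (3). ∎

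The leading term is never larger than the one in (1). In the second term, $nG_{\max}$ has been replaced by $\mathrm{OPT}\le nG_{\max}$. The third term is at most $O\big((k/m)^{1/4}\sqrt{c/n}\big)$ times the sampling term of (1).

The second consequence is that the trade-off in Theorem 5 is sharp.

**Corollary 7** *(i) Let $n,c,k,m$ be as in Theorem 3, and let $\alpha\ge1$ be any number, possibly depending on them. No algorithm with $nm$ evaluations achieves*

$$\|G-\tilde G\|_F^2\le\alpha\,\mathrm{OPT}^2+\tfrac{c_0}2\,\Gamma$$

*with probability $1/2$ on all Gaussian kernel matrices, for any choice of $h$ in $\Gamma$. In particular, every finite approximation factor requires $\Omega(nck)$ evaluations.*

*(ii) For fixed $\epsilon$, $\tilde O(nck)$ evaluations suffice for (6) and (7) without the term $C\Gamma$.*

**Proof** (i) On the instances of Theorem 3, $\Gamma\le\eta^2nr/m$. Choose $\eta$ so small that $2\alpha\eta^2<c_0r/(2m)$.

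(ii) By (2) and Cauchy–Schwarz, $t_r(G)\,t_r(B)\le n\,\mathrm{OPT}^2$. Run Algorithm 1 with accuracy $\epsilon/2$, $h=r$ and $m=\lceil2Cr/\epsilon\rceil$. If this $m$ exceeds $n$, read all of $G$ and take $U=I$ and $\hat H=G$. ∎

Table 1 summarizes the comparison.

| Method | Evaluations | Frobenius error |
|---|---|---|
| MEKA (Si et al., 2017) | $O(nm+r^2)$ | $T+2\Vert\Delta\Vert_F+O((k/m)^{1/4}n)$ |
| Block-row SVD (cf. Amsel et al., 2025) | $n^2$ | $\sqrt2\,\mathrm{OPT}$ |
| Bakshi et al. (2020), recompressed | $\tilde O(nr)$ | $O(\mathrm{OPT})$ |
| Algorithm 1 | $O(nm)+\tilde O(nk+r^2)$ | $\sqrt{2+\epsilon}\,\mathrm{OPT}+O(\sqrt{nr/m})$ |
| Lower bound, $m\le r/4000$ | $nm$ | $\Omega(\sqrt{nr/m})$, with $\mathrm{OPT}=O(\sqrt n)$ |

Table 1: Guarantees for balanced clusters, $G_{\max}=1$, fixed $\epsilon$ and $r=ck$.

## 6. Conclusions and Discussions

We have shown that the best matrix in the MEKA format can be approached without reading the between-cluster blocks in full and without paying for their norm. For balanced clusters and budgets from just above the storage size up to order $nck$, the additive error is optimal up to a constant.

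### 6.1 Working Memory and Time

When $h=0$, we have $F_s=0$ and the intensities $\nu_i/\rho_{sj}$ do not depend on $j$. The algorithm then stores only the landmark columns, the bases, $O(n)$ scalars, and matrices of order $\tilde O(D)$. For balanced clusters and fixed $\epsilon$, this is $\tilde O(nk+(ck)^2)$ numbers, so the memory advantage of MEKA also holds during construction. The arithmetic cost is $nm$ times a polynomial in $D$. We have not optimized this polynomial or the constants, and we report no experiments.

### 6.2 Limitations

Our bounds concern a new algorithm for the MEKA format, and do not apply to the original algorithm. They improve the Frobenius inequality of Si et al. (2017) and leave the spectral inequality as it is. The lower bound covers algorithms that see only kernel values and the partition, so access to the data coordinates may help. We do not know whether the factor $1+\epsilon$ can be reached in polynomial time without increasing the ranks, or what the best dependence on $\epsilon$ is.
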